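# Data-Driven Safety Verification via Lipschitz Barrier Certificates: Template-Independent Sample Complexity by Sequential Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many transitions are needed to verify the finite-horizon safety of an unknown discrete-time stochastic system with barrier certificates. We keep the assumptions of Salamati, Lavaei, Soudjani and Zamani (2021): the state set is bounded, the candidate barriers and their expected increments are $L$-Lipschitz, and their one-step variance is at most $M$. We allow the system to be restarted at sequentially chosen states. On $[0,1]^n$ and for $\epsilon\le L$, our procedure uses $O_n\big((L/\epsilon)^n(1+M/\epsilon^2)\ln(1/\beta)\big)$ transitions. With confidence $1-\beta$ it makes no false safety claim, and it certifies any system that has a certificate with margin $\epsilon$ among the candidates. The bound does not depend on the family of candidates, which may be infinite-dimensional. For horizons of at least two, risk levels at most $1/4$, $2\sqrt M\le L$, and small $\epsilon$ and $\beta$, we prove a matching lower bound for all procedures, already with one affine candidate. We also show that no non-adaptive sampling scheme attains this rate. The constant in the upper bound is large, so the results concern orders of growth.

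## 1. Introduction

Safety-critical systems often have continuous states, random disturbances and no reliable model. When a model is available, barrier certificates bound the probability of reaching an unsafe set (Kushner, 1967; Prajna et al., 2007; Jagtap et al., 2021). Without one, the barrier inequalities must be established from data; Samari et al. (2026) survey this area. Known dynamics with an unknown noise distribution are treated by Mathiesen et al. (2023) and Wu et al. (2026). For unknown dynamics, kernel embeddings are used by Schön et al. (2024), and asymptotic guarantees for smooth transition densities are given by Zhang and Soudjani (2026).

The closest work uses only a Lipschitz bound $L$ and a variance bound $M$. Building on the scenario approach (Calafiore and Campi, 2006; Mohajerin Esfahani et al., 2015), Salamati et al. (2021) draw states at random, restart the system equally often from each, and solve a convex program. Consider a polynomial barrier with $\mathcal Q$ coefficients, and set both of their tolerances to $\epsilon$ and both confidence parameters to $\beta$. Their main theorem then prescribes a number of transitions of order

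$$
\Big(\frac L\epsilon\Big)^n\Big(\mathcal Q+\ln\frac1\beta\Big)\Big\lceil\frac{M}{\epsilon^2\beta}\Big\rceil. \tag{1.1}
$$

The method is extended to synthesis by Salamati et al. (2024), and the number of sampled states is reduced by Salamati and Zamani (2022a,b). These works control the noise by Chebyshev's inequality. Wu et al. (2026) point out that this step needs further justification, because the barrier is selected from the same data.

Related bounds appear in learning theory. Median elimination finds a nearly largest of $m$ means without a factor $\ln m$ (Even-Dar et al., 2006), which corresponds to checking one fixed barrier. For minimizing the largest of $m$ expected losses, Haghtalab et al. (2022), Soma et al. (2022) and Zhang et al. (2023) obtain bounds in which $m$ and the complexity of the decision set enter additively. Those bounds scale with the squared range of the losses. Here that range can be of order $L$, which may be arbitrarily larger than $\sqrt M$.

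Our main contribution, Theorem 5.2, replaces (1.1) by

$$
\Big(\frac L\epsilon\Big)^n\Big(1+\frac M{\epsilon^2}\Big)\ln\frac1\beta \tag{1.2}
$$

on $[0,1]^n$ with $\epsilon\le L$, up to a factor depending only on $n$. The assumptions on the system are unchanged, but the restarts are allocated sequentially. The factors $\mathcal Q$ and $1/\beta$ disappear, and the proof accounts for the data-dependent choice of the barrier. We also guarantee that verification succeeds when a certificate with margin $\epsilon$ exists. An explicit certificate costs one further logarithmic factor. In the parameter regime (6.1), we prove that (1.2) is optimal and that non-adaptive sampling cannot attain it. In that regime, searching over any family of Lipschitz barriers thus has the same worst-case order as checking a single one.

The proof combines several existing ideas. We use optimistic gradient steps (Chiang et al., 2012; Rakhlin and Sridharan, 2013) with stored samples as in SAGA (Defazio et al., 2014). Validation data are reused by revealing only a threshold crossing (Dwork et al., 2015; Blum and Hardt, 2015) or an answer masked by Gaussian noise (Russo and Zou, 2015; Feldman and Steinke, 2018). The new step is a hierarchy of such validation sets whose total size is controlled by the regret of the gradient method. This removes both the range and the logarithms from the sample count.

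## 2. System Definition and Problem Statement

### 2.1 Notations and Preliminaries

We write $\|x\|$ for the Euclidean norm, $x^{(i)}$ for the $i$th coordinate, $u_+=\max\{u,0\}$, and $\operatorname{conv}$ for the convex hull. A vector $Y$ is identified with the linear function $Y(\theta)=\langle Y,\theta\rangle$.

For probability measures $P,P'$, we denote the Kullback–Leibler divergence by $\mathrm{KL}(P\|P')$. We use its chain rule and the Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2): for every event $E$,

$$
|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(E^c)+P'(E)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{2.1}
$$

### 2.2 System Definition

**Definition 2.1.** A discrete-time stochastic system is given by

$$
\mathcal S:\quad x(t+1)=f(x(t),w(t)),\qquad t=0,1,\dots,
$$

where $X\subset\mathbb R^n$ is a bounded Borel set, $f:X\times V_w\to X$ is measurable, and the $w(t)\in V_w$ are independent and identically distributed.

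Both $f$ and the law of $w$ are unknown. A *transition* consists of choosing $x\in X$ and observing $f(x,w)$ for a fresh, unobserved $w$. A procedure may be randomized and may choose each state using earlier observations. It is *non-adaptive* if it chooses all states before observing any successor.

### 2.3 Problem Statement

Fix nonempty Borel sets $X_{in},X_u\subseteq X$, a horizon $\mathcal T_h\ge1$, and a risk level $\rho\in(0,1]$.

**Definition 2.2.** The system is *$\rho$-safe* if, from every $x(0)\in X_{in}$, the probability of visiting $X_u$ by time $\mathcal T_h$ is at most $\rho$.

> **Problem 2.3.** Given $\epsilon>0$, $\beta\in(0,1/2]$ and a family of candidate barriers, answer "safe" or "undecided" using as few transitions as possible, subject to two requirements.
>
> *Soundness.* If $\mathcal S$ is not $\rho$-safe, the answer is "safe" with probability at most $\beta$.
>
> *Completeness.* If some candidate is a barrier certificate with margin $\epsilon$, the answer is "safe" with probability at least $1-\beta$.

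Candidates and margins are defined in the next section.

## 3. Barrier Certificates

Fix a normalization $\eta>0$. Salamati et al. (2021) take $\eta=1$.

**Definition 3.1.** A *candidate* is a triple $d=(B,\lambda,c)$, with $B:X\to[0,\infty)$ measurable, $\lambda>0$ and $c\ge0$, such that

$$
B\le\eta\ \text{ on }X_{in},\qquad B\ge\lambda\ \text{ on }X_u,\qquad \eta+c\,\mathcal T_h\le\rho\lambda. \tag{3.1}
$$

Its *drift* is

$$
g(x,d)=\mathbb E\,B(f(x,w))-B(x)-c.
$$

The candidate is a *barrier certificate* if $g(\cdot,d)\le0$ on $X$. It has *margin* $\epsilon$ if $g(\cdot,d)\le-\epsilon$ on $X$.

**Theorem 3.2** (Kushner, 1967; Jagtap et al., 2021). *If $(B,\lambda,c)$ is a barrier certificate, then from every $x(0)\in X_{in}$ the probability of visiting $X_u$ by time $\mathcal T_h$ is at most $(\eta+c\mathcal T_h)/\lambda$. In particular, $\mathcal S$ is $\rho$-safe.*

Conditions (3.1) do not involve the system, so they require no data. A *template* is any nonempty set $\mathcal D$ of candidates fixed before sampling, for example a set of polynomials or neural networks. Convex combinations of candidates are again candidates.

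## 4. Data-driven Safety Problem

The robust convex program associated with $\mathcal D$ has the value

$$
\mathcal K^*=\inf_{d\in\operatorname{conv}\mathcal D}\ \sup_{x\in X}g(x,d).
$$

By Theorem 3.2, $\mathcal K^*<0$ implies $\rho$-safety. It is therefore enough to distinguish $\mathcal K^*\le-\epsilon$ from $\mathcal K^*\ge0$. Section 5 reduces this task to the following finite problem.

Let $\Theta\subset\mathbb R^q$ be a known nonempty compact convex set. There are $m$ *sources*. A sample from source $i$ is an independent copy of a random vector $Y_i\in\mathbb R^q$ with unknown mean $G_i$. For a known $R\ge1$, we assume

$$
\operatorname{Var}Y_i(\theta)\le1,\qquad |Y_i(\theta)|\le R\qquad\text{for all }\theta\in\Theta\text{ and all }i. \tag{4.1}
$$

Put

$$
V=\min_{\theta\in\Theta}\max_iG_i(\theta),\qquad \bar N=64(m+q),\qquad T=\lceil R^2\rceil\bar N^2.
$$

The next theorem, with $J=1$, tests the sign of $V$ up to a constant gap with $O(m+q)$ samples, however large $R$ is.

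**Theorem 4.1.** *Assume (4.1), and let $J$ be an odd positive integer. Algorithm 1 below draws at most $(J+2)\bar N$ samples. It either rejects, or accepts and returns a point $\bar\theta\in\Theta$. Moreover:*

*(a) If $V\le-3$, it accepts with probability at least $3/4$.*

*(b) If $V\ge10^4$, it accepts with probability at most $1/4$.*

*(c) The probability that it accepts and $\max_iG_i(\bar\theta)>9000$ is at most $\bar N^2Te^{-J/8}$.*

### 4.1 The Sequential Test

We first choose coordinates. Restrict all vectors to the span of $\Theta$, which has dimension at most $q$. By the theorem of Kiefer and Wolfowitz (1960), there is a probability measure $\nu$ on $\Theta$ such that $\Sigma=\int\theta\theta^\top d\nu$ is invertible on this span and $\theta^\top\Sigma^{-1}\theta\le q$ on $\Theta$. Replace $\theta$ by $\Sigma^{-1/2}\theta$ and $Y_i$ by $\Sigma^{1/2}Y_i$. This preserves $Y_i(\theta)$ and gives

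$$
\|\theta\|^2\le q\ \text{ on }\Theta,\qquad \mathbb E\|Y_i-G_i\|^2=\int\operatorname{Var}Y_i(\theta)\,d\nu\le1. \tag{4.2}
$$

Let $\Pi$ be the Euclidean projection onto $\Theta$, and set $\kappa=50$ and $a=2000$.

Each source is watched by a *monitor*, which accumulates the estimated violation of its constraint. A monitor of level $j\ge0$ has size $k=4^j$ and scale $s=2^{-j}$. When created, it draws $J+1$ batches of $k$ samples from its source. Let $A$ be the mean of the first batch. Let $A'(\theta)$ be the median of the other $J$ batch means evaluated at $\theta$. For source $i$ and each fixed $\theta\in\Theta$,

$$
\begin{gathered}
\mathbb E|A(\theta)-G_i(\theta)|^2\le s^2,\qquad \mathbb E|A'(\theta)-G_i(\theta)|\le2s,\\
\mathbb P\big(|A'(\theta)-G_i(\theta)|>2s\big)\le e^{-J/8}.
\end{gathered} \tag{4.3}
$$

Indeed, at least half of the $J$ batches have an absolute error at least that of the median. The error of the median is thus at most twice their average absolute error. Also, each batch errs by more than $2s$ with probability at most $1/4$, so Hoeffding's inequality gives the last bound.

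A monitor has registers $S,D,F$, initially zero. To *update it at $\theta$*, generate a fresh $\zeta\sim\mathcal N(0,\kappa^2s^2/T)$ and set

$$
S\leftarrow S+\frac{A(\theta)}T+\zeta,\qquad D\leftarrow D+\frac{|A(\theta)-A'(\theta)|}T,\qquad F\leftarrow F+\zeta.
$$

An update draws no samples. The monitor *retires* as soon as

$$
S\ge as\qquad\text{or}\qquad D>\kappa s\qquad\text{or}\qquad |F|>as. \tag{4.4}
$$

Its *potential* is $\psi(S)=k\,(S_+/(as))^2$ and its *weight* is $\psi'(S)/T$. Before retirement, the weight lies in $[0,\,2k/(asT)]$.

> **Algorithm 1.** Sequential test of the finite problem
>
> For each source $i$, create a monitor of level $0$ and draw one further sample $H_i$. Fix $y_0\in\Theta$, and set $N=m$ and $U=0$. For $t=1,\dots,T$:
>
> 1. Let $p_{it}$ be the weight of the current monitor of source $i$. Set $h_t=\sum_ip_{it}H_i$ and $\theta_t=\Pi(y_{t-1}-h_t)$.
> 2. Select source $i$ with probability $p_{it}$, and no source with the remaining probability. If $i$ is selected, draw a sample $Y$ from it, set $e_t=Y-H_i$, overwrite $H_i$ by $Y$, and increase $U$ by one. Otherwise set $e_t=0$. Put $y_t=\Pi(y_{t-1}-h_t-e_t)$.
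> 3. Update all $m$ current monitors at $\theta_t$. For each one that retires, add four times its size to $N$.
> 4. If $N+U>\bar N$, stop and **reject**. Otherwise replace each retired monitor by a new monitor of the next level.
>
> If no rejection occurs, **accept** and return $\bar\theta=\frac1T\sum_t\theta_t$.

The sizes of all monitors created sum to at most $\bar N$. Hence $\sum_ip_{it}\le2\bar N^{3/2}/(aT)\le1$, and step 2 is well defined. Every monitor also has $s\ge\bar N^{-1/2}$, so

$$
2R/T\le s,\qquad R^2/T\le s^2. \tag{4.5}
$$

### 4.2 Analysis of the Test

We regard all randomness as generated in advance. There is a separate independent supply for each pair (source, level), for the initial $H_i$, and for step 2 of each round.

For the level-$j$ monitor of source $i$, define

$$
\mathcal E_{ij}=\frac1T\sum_t|A'(\theta_t)-G_i(\theta_t)|,\qquad W_{ij}=\sum_tp_{it}G_i(\theta_t).
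$$

Here and in the next lemma, sums run over the rounds in which this monitor is updated. They are zero if it is never created.

**Lemma 4.2.** *Fix $(i,j)$ and condition on all randomness $\omega$ other than this monitor's batches and Gaussian variables. Then $\omega$ determines whether the monitor is created. If it is, the following hold conditionally on $\omega$.*

*(i) $\mathbb E\,\mathcal E_{ij}\le2s$ and $\mathbb P(\mathcal E_{ij}>2s)\le Te^{-J/8}$.*

*(ii) $\frac1T\sum_tG_i(\theta_t)\le4051s+\mathcal E_{ij}$.*

*(iii) $k\,\mathbb P(\text{the monitor retires})\le\mathbb EW_{ij}+k/8$.*

*Proof.* The monitor's own randomness is unused before its creation, which gives the first assertion.

Consider the *auxiliary run* in which this one monitor ignores the rules on $D$ and $F$ in (4.4). The actual run agrees with it up to and including the monitor's last actual update. In the auxiliary run, the monitor influences the rest of the algorithm only through $S$. Given $\omega$, the earlier increments of $S$ therefore determine whether there is another update and at which point it occurs.

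(i) The update points of the auxiliary run are independent of $A'$, and there are at most $T$ of them. The actual update points form an initial segment of this sequence. Apply (4.3), with a union bound for the second claim.

(ii) If the monitor is never updated, there is nothing to prove. Otherwise, none of the rules (4.4) holds just before its last update. The sum of $A'(\theta_t)/T$ over the earlier updates is thus at most $S-F+D\le(2a+\kappa)s$. The last update adds at most $R/T\le s$. Replacing $A'$ by $G_i$ costs at most $\mathcal E_{ij}$, and $2a+\kappa+1=4051$.

(iii) We treat the three rules separately.

*Rule on $F$.* By Kolmogorov's maximal inequality, it is triggered with probability at most $\kappa^2/a^2$.

*Rule on $D$.* If it is triggered, then the final value of $D$ in the auxiliary run exceeds $\kappa s$. Call the latter event $E$. Let $P$ be the joint law of $A$, $A'$ and the increments of $S$ in the auxiliary run. Given $A$, $A'$ and the earlier increments, the increment at $\theta_t$ has law $\mathcal N(A(\theta_t)/T,\kappa^2s^2/T)$. Define $P_0$ in the same way, with the mean replaced by $G_i(\theta_t)/T$.

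Under $P_0$, the update points are independent of both $A$ and $A'$. By (4.3) and Markov's inequality, $P_0(E)\le3/\kappa$. The chain rule, summed over the auxiliary updates, gives

$$
\mathrm{KL}(P_0\|P)=\mathbb E_{P_0}\sum_t\frac{(A(\theta_t)-G_i(\theta_t))^2}{2\kappa^2s^2T}\le\frac1{2\kappa^2}.
$$

By (2.1), $P(E)\le3/\kappa+1/(2\kappa)=3.5/\kappa$.

*Rule on $S$.* We return to the actual run. The derivative $\psi'$ is Lipschitz with constant $2k/(as)^2$, so

$$
\psi(S+Z)\le\psi(S)+\psi'(S)Z+\frac{kZ^2}{a^2s^2}.
$$

Sum this over the updates, with $Z=A(\theta_t)/T+\zeta$. Each $\zeta$ is centered and independent of everything preceding it. The potential starts at zero, is nonnegative, and ends at a value of at least $k$ if the rule on $S$ is triggered. Using (4.5), we obtain

$$
k\,\mathbb P(\text{the rule on }S\text{ is triggered})\le\mathbb E\sum_tp_{it}A(\theta_t)+\frac{k(1+\kappa^2)}{a^2}.
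$$

The final value of $D$ is at most $\kappa s+2R/T\le(\kappa+1)s$. The bound on the weights and part (i) then yield

$$
\mathbb E\sum_tp_{it}A(\theta_t)\le\mathbb EW_{ij}+\frac{2k}{as}\,\mathbb E(D+\mathcal E_{ij})\le\mathbb EW_{ij}+\frac{2k(\kappa+3)}a.
$$

Adding the three contributions proves (iii), because

$$
\frac{3.5}\kappa+\frac{2(\kappa+3)}a+\frac{2\kappa^2+1}{a^2}<0.07+0.053+0.0013<\frac18.\qquad\square
$$

Part (iii) charges the cost of new monitors to

$$
W=\sum_{i,j}W_{ij}=\sum_t\sum_ip_{it}G_i(\theta_t),
$$

where $t$ now ranges over all executed rounds. The gradient steps keep this quantity small.

**Lemma 4.3.** *If $V\le-3$, then the final value of $U$ satisfies $\mathbb EW+\mathbb EU\le2q+m$.*

*Proof.* Choose $\theta^*\in\Theta$ with $G_i(\theta^*)\le-3$ for all $i$. The optimality conditions of the two projections and Young's inequality give

$$
\begin{aligned}
2\langle h_t,\theta_t-y_t\rangle&\le\|y_{t-1}-y_t\|^2-\|\theta_t-y_t\|^2,\\
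2\langle h_t+e_t,y_t-\theta^*\rangle&\le\|y_{t-1}-\theta^*\|^2-\|y_t-\theta^*\|^2-\|y_{t-1}-y_t\|^2,\\
2\langle e_t,\theta_t-y_t\rangle&\le\|e_t\|^2+\|\theta_t-y_t\|^2.
\end{aligned}
$$

Add these and sum over the executed rounds. Since $\|y_0-\theta^*\|^2\le4q$,

$$
\sum_t\langle h_t+e_t,\theta_t-\theta^*\rangle\le2q+\frac12\sum_t\|e_t\|^2. \tag{4.6}
$$

Given the history before step 2 of round $t$, the mean of $h_t+e_t$ is $\sum_ip_{it}G_i$. Moreover, $\mathbb EU=\mathbb E\sum_{t,i}p_{it}$. The left side of (4.6) therefore has expectation at least $\mathbb EW+3\mathbb EU$.

When source $i$ is selected,

$$
\tfrac12\|e_t\|^2\le\|Y-G_i\|^2+\|H_i-G_i\|^2,
$$

where $H_i$ is the sample being overwritten. Each initial sample appears at most once in the sum of these bounds, and each sample drawn in step 2 appears at most twice. By (4.2), the squared deviation of a sample has conditional mean at most one when it is drawn. Hence $\frac12\mathbb E\sum_t\|e_t\|^2\le m+2\mathbb EU$. Substituting into (4.6) proves the claim. $\square$

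*Proof of Theorem 4.1.* Let $N'$ be the total size of the monitors created. Step 4 ensures $N'\le\bar N$ and $N'+U\le\bar N+1$. The number of samples is therefore $(J+1)N'+U+m\le(J+2)\bar N$.

(a) At termination, $N$ equals $m$ plus four times the total size of the retired monitors. It is bounded, and $N'\le N$. Summing Lemma 4.2(iii) over all monitors gives

$$
\mathbb EN\le m+4\mathbb EW+\tfrac12\mathbb EN.
$$

By Lemma 4.3, $\mathbb EN+8\mathbb EU\le10m+16q\le\bar N/4$. Rejection requires $N+U>\bar N$, so its probability is at most $1/4$ by Markov's inequality.

(b) On acceptance, the lifetimes of the monitors of any one source partition the $T$ rounds. Their scales sum to at most $2$. Lemma 4.2(ii) thus gives

$$
G_i(\bar\theta)\le8102+\sum_j\mathcal E_{ij}\qquad\text{for every }i. \tag{4.7}
$$

By the minimax theorem, there is a deterministic probability vector $p^*$ with $\sum_ip_i^*G_i(\theta)\ge V$ for all $\theta\in\Theta$. If $V\ge10^4$, acceptance forces $\sum_{i,j}p_i^*\mathcal E_{ij}\ge1898$. This sum has expectation at most $4$ by Lemma 4.2(i), and Markov's inequality applies.

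(c) At most $\bar N^2$ pairs $(i,j)$ can occur. By Lemma 4.2(i), with probability at least $1-\bar N^2Te^{-J/8}$ all of them satisfy $\mathcal E_{ij}\le2\cdot2^{-j}$. On that event, the right side of (4.7) is at most $8106$. $\square$

## 5. Safety Guarantee over Unknown Stochastic Systems

We now apply the test to the system. We use the Lipschitz and variance hypotheses of Salamati et al. (2021), with their uniformity over the template made explicit.

**Assumption 5.1.** There are known constants $L>0$ and $M\ge0$ such that, for every $d=(B,\lambda,c)\in\mathcal D$, the functions $B$ and $g(\cdot,d)$ are $L$-Lipschitz on $X$, and $\operatorname{Var}B(f(x,w))\le M$ for all $x\in X$.

These conditions are convex in $d$, so they also hold on $\operatorname{conv}\mathcal D$.

Choose $x_1,\dots,x_m\in X$ such that every point of $X$ is within $\epsilon/(8L)$ of one of them. For $X=[0,1]^n$, one can take $m=\lceil4\sqrt n\,L/\epsilon\rceil^n$. Let $\pi(x)$ be the smallest index of a nearest such point to $x$. Put

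$$
\sigma=\frac{\epsilon}{2\cdot10^4},\qquad
\hat N=\Big\lceil\frac{(\sqrt M+\epsilon/8)^2}{\sigma^2}\Big\rceil,\qquad
R=\frac{2\eta+2L\operatorname{diam}X+\epsilon}{\sigma},\qquad
\ell=\Big\lceil8\ln\frac1\beta\Big\rceil.
$$

> **Algorithm 2.** Sequential safety verification
>
> 1. For $d=(B,\lambda,c)$, let $\theta(d)=\sigma^{-1}[B(x_1);\dots;B(x_m);\,c-3\epsilon/4]$. Let $\Theta$ be the closure of $\theta(\operatorname{conv}\mathcal D)$, and let $q=m+1$.
> 2. To sample source $i$, observe $\hat N$ successors $x_1^+,\dots,x_{\hat N}^+$ of $x_i$ and return the linear function
> $$Y_i(\theta)=\frac1{\hat N}\sum_{u=1}^{\hat N}\theta^{(\pi(x_u^+))}-\theta^{(i)}-\theta^{(m+1)}.$$
> 3. Run Algorithm 1 independently $\ell$ times. Answer "safe" if more than half of the runs accept, and "undecided" otherwise.

**Theorem 5.2.** *Let $\mathcal S$ be as in Definition 2.1, let $\mathcal D$ be any template satisfying Assumption 5.1, and let $\epsilon>0$ and $\beta\in(0,1/2]$. With $J=1$, Algorithm 2 uses at most*

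$$
576\,m\hat N\ell\ \le\ C\,m\Big(1+\frac M{\epsilon^2}\Big)\ln\frac1\beta \tag{5.1}
$$

*sequentially chosen transitions, where $C$ is an absolute constant. It has the following properties.*

*(a) If $\mathcal K^*\ge0$, and in particular if $\mathcal S$ is not $\rho$-safe, it answers "safe" with probability at most $\beta$.*

*(b) If $\mathcal K^*\le-\epsilon$, and in particular if $\mathcal D$ contains a certificate with margin $\epsilon$, it answers "safe" with probability at least $1-\beta$.*

*(c) Suppose instead that $J$ is the smallest odd integer that is at least $8\ln(\ell\bar N^2T/\beta)$. This multiplies (5.1) by $O(\ln(mR/\beta))$ and preserves (a) and (b). Each accepting run then supplies a candidate in $\operatorname{conv}\mathcal D$, and with probability at least $1-\beta$ all candidates supplied are barrier certificates.*

*Proof.* We first verify (4.1). Let $d\in\operatorname{conv}\mathcal D$ and $R_0=\eta+L\operatorname{diam}X$. Since $X_{in}$ and $X_u$ are nonempty, (3.1) gives $0\le B\le R_0$ and $0\le c\le\lambda\le R_0$. Thus $\Theta$ is compact and convex, and $|Y_i(\theta(d))|\le R$.

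Replacing a successor $x^+$ by $x_{\pi(x^+)}$ changes the value of $B$ by at most $\epsilon/8$. The standard deviation of $B(x_{\pi(x^+)})$ is therefore at most $\sqrt M+\epsilon/8$, and so $\operatorname{Var}Y_i(\theta(d))\le1$. Both bounds extend to $\Theta$ by continuity.

The same rounding estimate gives

$$
\big|\sigma G_i(\theta(d))-g(x_i,d)-3\epsilon/4\big|\le\epsilon/8.
$$

Since $g(\cdot,d)$ is $L$-Lipschitz, we also have $0\le\sup_xg(x,d)-\max_ig(x_i,d)\le\epsilon/8$. Consequently,

$$
\sup_xg(x,d)+\frac\epsilon2\ \le\ \sigma\max_iG_i(\theta(d))\ \le\ \sup_xg(x,d)+\frac{7\epsilon}8. \tag{5.2}
$$

Take infima over $d$. If $\mathcal K^*\ge0$, then $V\ge10^4$. If $\mathcal K^*\le-\epsilon$, then $V\le-2500$. In either case, Theorem 4.1 shows that each run decides correctly with probability at least $3/4$. By Hoeffding's inequality, the majority errs with probability at most $e^{-\ell/8}\le\beta$. With Theorem 3.2, this proves (a) and (b) for every odd $J$.

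The number of transitions is at most $(J+2)\bar N\hat N\ell$, and $\bar N=64(2m+1)\le192m$. This gives (5.1) and the count in (c).

For an accepting run, choose $d\in\operatorname{conv}\mathcal D$ with $\|\theta(d)-\bar\theta\|_\infty\le1$. Then $|G_i(\theta(d))-G_i(\bar\theta)|\le3$ for all $i$. By Theorem 4.1(c) and a union bound over the runs, with probability at least $1-\beta$ every such $d$ satisfies $\max_iG_i(\theta(d))\le9003$. The left inequality in (5.2) then gives $\sup_xg(x,d)<0$. $\square$

**Remark 5.3.** The template size disappears for two reasons. A Lipschitz barrier is determined up to $\epsilon/8$ by its $m$ values on the net, and in Theorem 4.1 this dimension is added to the number of constraints rather than multiplied by it.

**Remark 5.4.** We have not optimized constants, and the proof gives $C$ of order $10^{12}$. We therefore claim no numerical saving on a particular benchmark. We also count only transitions: each run performs up to $2T$ projections onto $\Theta$, and their cost does depend on the template.

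## 6. Case Study: Optimality of the Sample Size

We now examine a family of jump systems for which (5.1) cannot be improved. The arguments adapt standard lower-bound techniques for bandits (Mannor and Tsitsiklis, 2004) and uniformity testing (Paninski, 2008). They apply whether or not a procedure constructs a barrier.

Let $X=[0,1]^n$ and suppose that

$$
\mathcal T_h\ge2,\qquad\rho\le\frac14,\qquad\beta\le\frac18,\qquad0<2\sqrt M\le L,\qquad\Delta:=\frac{\epsilon\,\mathcal T_h}{\rho\sqrt M}\le\frac\rho{20}. \tag{6.1}
$$

Set $\lambda=2\sqrt M$ and $\eta=\rho\lambda-\epsilon\mathcal T_h=\rho\lambda(1-\Delta/2)$, and let

$$
X_{in}=\{x\in X:x^{(1)}\le\eta/\lambda\},\qquad X_u=\{x\in X:x^{(1)}=1\}.
$$

Then $d_0=(\lambda x^{(1)},\lambda,\epsilon)$ is a candidate. Finally, put

$$
r=\frac{\lambda\Delta}L\le\Delta,\qquad m_0=\Big\lfloor\frac1{4r}\Big\rfloor^n\ge\Big(\frac{\rho L}{16\,\mathcal T_h\,\epsilon}\Big)^n.
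$$

**Theorem 6.1.** *Assume (6.1) and let $\mathcal D=\{d_0\}$. Suppose that a procedure uses at most $N_{\rm tr}$ transitions and solves Problem 2.3 for every system satisfying Assumption 5.1. Then*

$$
N_{\rm tr}\ \ge\ \frac{m_0}{10\Delta^2}\ln\frac1{4\beta}\ \ge\ \frac{\rho^2}{10\,\mathcal T_h^2}\Big(\frac{\rho L}{16\,\mathcal T_h\,\epsilon}\Big)^n\frac M{\epsilon^2}\ln\frac1{4\beta}. \tag{6.2}
$$

*If the procedure is non-adaptive, then also*

$$
N_{\rm tr}\ge\frac{m_0\ln m_0}{24\Delta^2}. \tag{6.3}
$$

*Proof.* Place $m_0$ disjoint open balls of radius $r$, with centers $z_l$, inside $[1/4,3/4]^n$. Let $\varphi_l(x)=\Delta(1-\|x-z_l\|/r)_+$ for $l\ge1$, and let $\varphi_0=0$. Write $v=[1;0;\dots;0]\in X_u$.

The system $\mathcal S_l$ jumps from $x$ to $v$ with probability $x^{(1)}+\varphi_l(x)$, and to the origin otherwise. Its drift $\lambda\varphi_l-\epsilon$ is $L$-Lipschitz. The barrier takes values in $[0,\lambda]$, so its variance is at most $\lambda^2/4=M$. Thus Assumption 5.1 holds. Let $P_l$ be the law of the procedure's choices, observations and answer on $\mathcal S_l$. Completeness gives $P_0(\text{safe})\ge1-\beta$.

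We next show that $P_l(\text{safe})\le\beta$ for $l\ge1$. Only countably many states are queried with positive probability under $P_0$. Choose a state $x^\circ\in X_{in}$ outside this set whose first coordinate $\alpha$ is at least $\rho(1-3\Delta/4)$. At every state, $\mathcal S_l$ and $\mathcal S_0$ have the same possible successors. Hence $P_l$ is absolutely continuous with respect to $P_0$, and $x^\circ$ is almost surely not queried under $P_l$ either.

Modify $\mathcal S_l$ at $x^\circ$ alone: jump to $z_l$ with probability $\alpha/z_l^{(1)}$, and to the origin otherwise. This changes neither the drift nor $P_l$, and Assumption 5.1 still holds. From $x^\circ$, the modified system reaches $X_u$ in two steps with probability

$$
\alpha\Big(1+\frac\Delta{z_l^{(1)}}\Big)\ge\rho\Big(1-\frac{3\Delta}4\Big)\Big(1+\frac{4\Delta}3\Big)>\rho. \tag{6.4}
$$

Soundness therefore gives $P_l(\text{safe})\le\beta$.

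Let $N_l$ count the transitions started in ball $l$. There, the jump probabilities of $\mathcal S_0$ and $\mathcal S_l$ lie in $[1/4,7/8]$ and differ by at most $\Delta$. The divergence between Bernoulli laws with parameters $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. The chain rule and (2.1) give

$$
10\Delta^2\,\mathbb E_{P_0}N_l\ge\mathrm{KL}(P_0\|P_l)\ge\ln\frac1{4\beta}.
$$

Summing over $l$ proves (6.2).

For a non-adaptive procedure, condition on its internal randomness, which fixes the queried states. Under $P_0$, the likelihood ratios $\Lambda_l=dP_l/dP_0$ are independent and have mean one. They satisfy

$$
\mathbb E\Lambda_l^2\le(1+16\Delta^2/3)^{N_l}\le e^{6\Delta^2N_l}.
$$

At most $m_0/4$ indices have $N_l>4N_{\rm tr}/m_0$. For these, use $1-\Lambda_l\le1$. For the sum over the others, use that a centered variable $Z$ satisfies $\mathbb EZ_+\le\frac12\sqrt{\operatorname{Var}Z}$. The total variation distance between $P_0$ and $m_0^{-1}\sum_{l\ge1}P_l$ is then

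$$
\mathbb E\Big(\frac1{m_0}\sum_{l\ge1}(1-\Lambda_l)\Big)_+\le\frac14+\frac12\sqrt{\frac{e^{24\Delta^2N_{\rm tr}/m_0}}{m_0}}.
$$

This bound persists after averaging over the internal randomness. The unconditional distance is at least $1-2\beta\ge3/4$, which proves (6.3). $\square$

Under (6.1), the bounds (5.1) and (6.2) differ by a factor depending only on $n$, $\rho$ and $\mathcal T_h$. By (6.3), non-adaptive sampling loses a factor of order $\ln(L/\epsilon)$ at fixed $\beta$, even for one candidate. For large templates it loses a power of the template size.

**Theorem 6.2.** *Assume (6.1) and $n\ge2$, and let $\mathcal Q$ be even with $2\le\mathcal Q\le(16r)^{-(n-1)}$. There is a template with $\mathcal Q$ linear coefficients that has the following property. Any non-adaptive procedure that solves Problem 2.3 for every system satisfying Assumption 5.1 with constants $(3L,M)$ needs at least $\frac34m_0\sqrt{\mathcal Q}$ transitions.*

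*Proof.* Choose targets $v_1,\dots,v_{\mathcal Q}$ on the face $x^{(1)}=0$, at distance at least $16r$ from each other and from the origin. Put $\chi_j(x)=\Delta(8-\|x-v_j\|/r)_+$. The template consists of the triples $(B_b,\lambda,\epsilon)$ with

$$
B_b(x)=\lambda\Big(x^{(1)}+\sum_jb_j\chi_j(x)\Big),\qquad b\in[0,1]^{\mathcal Q},\qquad\sum_jb_j=\mathcal Q/2.
$$

At most one $\chi_j$ is nonzero at any point, and at such a point $B_b\le16\lambda\Delta\le\eta$. These triples are therefore candidates. Each $B_b$ is $2L$-Lipschitz and takes values in $[0,\lambda]$.

A non-adaptive procedure queries only countably many states with positive probability, and these do not depend on the system. Take the balls of the previous proof, translated slightly in the second coordinate so that no center is such a state. Choose $x^\circ$ as before, also outside this countable set.

For a probability vector $\mu$ on the targets, define a system $\mathcal S_{l,\mu}$ as follows. From $x$, it jumps to $v$ with probability $x^{(1)}$, to a $\mu$-distributed target with probability $\varphi_l(x)/(4\Delta)$, and to the origin otherwise. Its drift for $B_b$ is

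$$
2\lambda\langle\mu,b\rangle\varphi_l(x)-\lambda\sum_jb_j\chi_j(x)-\epsilon,
$$

which is $3L$-Lipschitz. We compare two choices of $\mu$.

If $\mu$ is uniform on half of the targets, the indicator $b$ of the other half gives margin $\epsilon$. The answer is then "safe" with probability at least $1-\beta$.

If $\mu$ is uniform on all targets, then $\langle\mu,b\rangle=1/2$ throughout the template. Replace the transitions at $x^\circ$ and $z_l$ by those of the modified system in the previous proof. This preserves every drift and the law of the observations. By (6.4), the resulting system is not $\rho$-safe. The answer is thus "safe" with probability at most $\beta$.

In the first case, now choose the half uniformly at random. The queried states and the type of each successor ($v$, target or origin) have the same joint law in both cases. Condition on them, and let $k\le N_l$ be the number of targets observed. In either case, a repeated target occurs with probability at most $k^2/\mathcal Q$. Given no repetition, the targets form a uniformly random ordered tuple of distinct elements in both cases. Hence

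$$
\frac34\le1-2\beta\le\mathbb E\min\{1,N_l^2/\mathcal Q\}\le\frac{\mathbb EN_l}{\sqrt{\mathcal Q}}.
$$

Summing over $l$ completes the proof. $\square$

Take the largest admissible $\mathcal Q$ and let $\epsilon\to0$ with $n,L,M,\rho,\mathcal T_h,\beta$ fixed. Non-adaptive procedures then need $\Omega(\epsilon^{-(3n-1)/2})$ transitions, while Algorithm 2 uses $O(\epsilon^{-(n+2)})$. The gap is polynomial for $n\ge6$.

## 7. Conclusion

In this paper, we gave a sequential procedure that verifies the safety of an unknown stochastic system on a bounded state set, under Lipschitz and variance bounds alone. Its number of transitions is independent of the barrier template and logarithmic in $1/\beta$. In the regime (6.1), this number is optimal up to a factor depending on the dimension, horizon and risk level, and non-adaptive sampling cannot match it. Obtaining practical constants, and deciding whether an explicit certificate requires the extra logarithmic factor, are left for future work.
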